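\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,esint}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\sA}{\mathsf A}
\newcommand{\sP}{\mathsf P}
\newcommand{\sJ}{\mathsf J}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[Cheap control of the Keller--Segel logistic model]{Cheap bilinear control of the Keller--Segel logistic model in $2D$ domains: sharp cost, travelling waves and optimal transport}
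\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the tracking problem for the two-dimensional Keller--Segel logistic system with one unconstrained bilinear control in the chemical equation. The control is penalized in $L^p$, $p>2$, with a weight $\gamma_f\to0$. Assume that the targets are smooth and positive, fit the initial and boundary conditions, obey the balance of total mass, and solve the system outside the control domain. We prove that the single control can then track the cell density and the chemical concentration simultaneously, and that the optimal cost is $(\cB+o(1))\gamma_f^{2/(3p+2)}$. Here $\cB$ is the value of a convex transport problem of Beckmann type. If $\cB>0$, the optimal states oscillate at the length scale $\gamma_f^{2/(3p+2)}$, and the oscillations generate the optimal Beckmann flow. For $p$ close to $2$, their spectrum concentrates near that of an explicit wave travelling along this flow. When the control acts on the whole domain, we also find the $L^2$ closure of the set of controlled states: only nonnegativity and the mass balance survive.
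\end{abstract}

\maketitle

\section{Introduction}

\subsection{The controlled model}
Let $\Omega_c\subset\Omega\subset\R^2$ be nonempty, bounded, connected open sets with smooth boundaries; the case $\Omega_c=\Omega$ is allowed. Put $Q=(0,T)\times\Omega$ and $Q_c=(0,T)\times\Omega_c$. This paper concerns the system
\begin{equation}\label{KS}
\left\{\begin{array}{rcll}
\partial_tu-\Delta u+\kappa\nabla\cdot(u\nabla v)&=&ru-\mu u^2&\text{in }Q,\\
\partial_tv-\Delta v+v&=&u+fv1_{\Omega_c}&\text{in }Q,\\
\partial_nu=\partial_nv&=&0&\text{on }(0,T)\times\partial\Omega,\\
(u,v)(0)&=&(u_0,v_0)&\text{in }\Omega,
\end{array}\right.
\end{equation}
for a cell density $u$ and a chemical concentration $v$, together with the optimal control problem
\begin{equation}\label{OCP}
\begin{gathered}
\cI(\gamma_f)=\min_{f\in L^p(Q_c)}J(f),\\
J(f)=\int_Q\Big(\frac{\gamma_u}2|u-u_d|^2+\frac{\gamma_v}2|v-v_d|^2\Big)+\frac{\gamma_f}p\int_{Q_c}|f|^p .
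\end{gathered}
\end{equation}
Throughout, $\kappa\ne0$ (attraction or repulsion), $r\in\R$, $\mu,\gamma_u,\gamma_v,\gamma_f>0$ and $2<p<\infty$. The data $u_0,v_0\in C^\infty(\overline\Omega)$ are positive on $\overline\Omega$ and satisfy $\partial_nu_0=\partial_nv_0=0$.

Problem \eqref{OCP} was posed, for $p$ slightly larger than $2$, by Braz e Silva, Guill\'en-Gonz\'alez, Perusato and Rodr\'iguez-Bellido \cite{BGPR}. They proved that minimizers exist and satisfy an optimality system. These results do not tell how well the targets can be followed, at what price, or what a minimizer looks like. We study these questions in the cheap control limit $\gamma_f\to0$.

One scalar control has to prescribe two functions, and $v$ determines $u$ through the first equation. One might therefore expect the optimal state to be a compromise between the two targets. We shall see that, inside $\Omega_c$, the first equation imposes nothing on the limit beyond its spatial integral.

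\begin{definition}\label{def:target}
A \emph{smooth target} is a pair $u_d,v_d\in C^\infty(\overline Q)$, positive on $\overline Q$, which satisfies the initial and boundary conditions in \eqref{KS}. Its residuals are
\begin{align*}
R&=\partial_tu_d-\Delta u_d+\kappa\nabla\cdot(u_d\nabla v_d)-ru_d+\mu u_d^2,\\
S&=\partial_tv_d-\Delta v_d+v_d-u_d .
\end{align*}
The target is \emph{compatible} if $R=S=0$ in $(0,T)\times(\Omega\setminus\overline\Omega_c)$ and $\int_\Omega R(t)\,dx=0$ for all $t$.
\end{definition}

The last condition is the mass balance $\frac d{dt}\int_\Omega u_d=\int_\Omega(ru_d-\mu u_d^2)$. If $\Omega_c=\Omega$, it is the only condition, and $v_d$ is unrelated to $u_d$. For an example with $\Omega_c\neq\Omega$, take $r>0$, $u_0=v_0=u_d=r/\mu$ and $v_d=r/\mu+\phi$ with $0\le\phi\in C_c^\infty(Q_c)$. The task is then to create a chemical peak while keeping the cells uniformly distributed.

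\subsection{Previous results}
The uncontrolled system is surveyed in \cite{BBTW}. Optimal control of the Keller--Segel system goes back to Ryu and Yagi \cite{RY}. Bilinear problems were treated in \cite{GMR2,GMR3,BGPR,GMRV}, a control acting on the sensitivity in \cite{SWY}, and numerical algorithms in \cite{GPRT}. These works deal with well-posedness, existence of minimizers, optimality conditions and computation, for fixed weights in the cost.

Local controllability at a final time was proved in \cite{CG,GZ}, and global boundary controllability of a chemotaxis--fluid system in \cite{TY}. Tracking controllability of the linear heat equation is studied in \cite{BZ}. A vanishing control cost for reaction--diffusion systems is considered in \cite{RLMET}, under a fixed bound on the controls. Such a bound excludes the oscillations found here. We know of no earlier description of the value or of the minimizers of a chemotaxis tracking problem as the control cost vanishes.

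Several ideas used below come from other fields. A travelling force field gives diffusing particles a mean velocity; this is the stochastic Stokes drift of Jansons and Lythe \cite{JL}. Chemotaxis in travelling waves, with a mechanism based on adaptation, was studied by Goldstein \cite{Go}. The use of fast oscillations to produce new directions of motion is classical in control theory \cite{SL,AS}. Our point of view is that of scaling laws for microstructures \cite{KM}, which has also been applied to the design of flows \cite{DT}. The limit problem is a minimal flow problem in the sense of Beckmann \cite{Be}.

\subsection{Main contributions of the paper}
We write $z=(t,x)$, $H=\partial_t-\Delta$, and
\[
\beta=\frac2{3p+2},\qquad q=\frac{4p}{3p+2}\in\Big(1,\frac43\Big),\qquad \eps=\gamma_f^{\,\beta}.
\]
At high frequencies, small perturbations of a state $(u,v)=(a,b)$ obey $HU=-\kappa a\Delta V$ and $HV=bF$. This system is solved by $U=-\kappa a\Delta\psi$, $V=H\psi$, $F=H^2\psi/b$, for any function $\psi$.

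A \emph{pattern} is a real trigonometric polynomial $\psi$ on $\R\times\R^2$ with arbitrary real frequencies, and $\langle\cdot\rangle$ denotes the mean value. For $a,b>0$, the cost of a pattern and its mean cell flux $\kappa\langle U\nabla V\rangle$ are
\begin{align*}
\cE_{a,b}(\psi)&=\Big\langle\frac{\gamma_u}2|\kappa a\Delta\psi|^2+\frac{\gamma_v}2|H\psi|^2+\frac1p\Big|\frac{H^2\psi}b\Big|^p\Big\rangle,\\
\cJ_a(\psi)&=-\kappa^2a\,\langle\Delta\psi\,\nabla H\psi\rangle .
\end{align*}
The price of a unit flux is
\[
c(a,b)=\inf\{\cE_{a,b}(\psi):|\cJ_a(\psi)|=1\}.
\]
This function is continuous, and it is almost explicit. Set
\begin{equation}\label{xiw}
\xi_*=\frac6{5+\sqrt{25+24\gamma_u\kappa^2a^2/\gamma_v}},\qquad
w=\frac{(\gamma_v+\gamma_u\kappa^2a^2\xi_*)^{3/4}}{(2\xi_*)^{3/4}\,\kappa^2a\sqrt{b(1-\xi_*)}} .
\end{equation}
Lemma \ref{lem:cell} shows that
\begin{equation}\label{cbounds}
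C_pw^q\le c\le\Theta_pC_pw^q,
\end{equation}
where $C_p=(1-\beta)^{\beta-1}(p\beta)^{-\beta}$ and $\Theta_p=(\sqrt2\,\langle|\cos|^p\rangle^{1/p})^{q/2}$. One has $\Theta_p\to1$ as $p\downarrow2$, and $\Theta_p<1.04$ for $p\le3$.

When $c$, $w$ and $\xi_*$ are used as functions of $z$, they are evaluated at $(a,b)=(u_d,v_d)(z)$. For a compatible target, consider the Beckmann problem
\begin{equation}\label{Beck}
\begin{gathered}
\cB=\min_{j\in\mathcal A}\int_{Q_c}c\,|j|^q,\\
\mathcal A=\Big\{j\in L^q(Q_c)^2:\int_{Q_c}j\cdot\nabla\phi=\int_{Q_c}R\phi\quad\forall\phi\in C^\infty(\overline Q_c)\Big\}.
\end{gathered}
\end{equation}
The constraint means $\nabla\cdot j=-R$ in $Q_c$, with no flux through $\partial\Omega_c$. By strict convexity there is a unique minimizer $j_*$, which we extend by zero to $Q$. Clearly $\cB>0$ if and only if $R\not\equiv0$.

Our first result gives the optimal value.

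\begin{theorem}\label{th:value}
Let $(u_d,v_d)$ be a smooth target. Then $\cI(\gamma_f)\to0$ as $\gamma_f\to0$ if and only if the target is compatible. In that case
\[
\lim_{\gamma_f\to0}\ \gamma_f^{-2/(3p+2)}\,\cI(\gamma_f)=\cB .
\]
\end{theorem}

The second result describes the minimizers. Put
\[
A_*=(1-\beta)\,c|j_*|^q,\qquad P_*=(p\beta\,c|j_*|^q)^{2/p}.
\]
Where $j_*\ne0$, define a frequency $\zeta_*=(\tau_*,k_*)\in\R\times\R^2$ by
\begin{equation}\label{zetastar}
\frac{k_*}{|k_*|}=\frac{j_*}{|j_*|},\qquad
|k_*|^4=\frac34\gamma_vv_d^2(1-\xi_*)\frac{P_*}{A_*},\qquad
\tau_*=-|k_*|^2\sqrt{\frac{1-\xi_*}{\xi_*}} .
\end{equation}
Thus $\cos(\tau_*t/\eps^2+k_*\cdot x/\eps)$ is a wave travelling in the direction of $j_*$. The local spectrum of a family oscillating at these scales is recorded by its semiclassical measure, whose definition is recalled in Theorem \ref{th:tools}.

\begin{theorem}\label{th:structure}
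Let the target be smooth and compatible. For each $\gamma_f$, let $f$ be a minimizer of \eqref{OCP}, with state $(u,v)$. As $\gamma_f\to0$ the following hold.
\begin{enumerate}
\item[(i)] $\kappa u\nabla v\to\kappa u_d\nabla v_d+j_*$ in $\mathcal D'(Q)$, and $\eps^{3/2}f\rightharpoonup0$ in $L^p(Q_c)$.
\item[(ii)] Weakly-$*$ as measures on $\overline Q$,
\[
\frac1\eps\Big(\frac{\gamma_u}2|u-u_d|^2+\frac{\gamma_v}2|v-v_d|^2\Big)\to(1-\beta)\,c|j_*|^q,\qquad
\frac1p|\eps^{3/2}f|^p\to\beta\,c|j_*|^q .
\]
\item[(iii)] Every semiclassical measure of $\eps^{-1/2}(v-v_d)$ has the form $d\nu_z(\zeta)\,dz$. For a.e.\ $z$, one has $\nu_z\neq0$ exactly when $j_*(z)\ne0$. In that case, for every $\eta\in(0,1)$,
\[
\nu_z\big(\R^3\setminus(N_\eta\cup-N_\eta)\big)\le C_\eta\,(p-2)\,\nu_z(\R^3),
\]
where $N_\eta=\{(\tau,k):|\tau-\tau_*|<\eta|\tau_*|,\ |k-k_*|<\eta|k_*|\}$. The constant $C_\eta$ does not depend on $p$ or $z$.
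\end{enumerate}
\end{theorem}

The third result covers arbitrary square integrable targets, when the control acts everywhere. Let $\mathcal M$ be the set of nonnegative $u\in L^2(Q)$ such that
\[
\int_\Omega u(t)=\int_\Omega u_0+\int_0^t\!\!\int_\Omega(ru-\mu u^2)\quad\text{for a.e. }t .
\]

\begin{theorem}\label{th:closure}
Let $\Omega_c=\Omega$. The closure in $L^2(Q)^2$ of the set of states of \eqref{KS} with $f\in L^p(Q)$ is $\mathcal M\times\{v\in L^2(Q):v\ge0\}$. Consequently, for all $u_d,v_d\in L^2(Q)$,
\[
\lim_{\gamma_f\to0}\cI(\gamma_f)=\frac{\gamma_u}2\operatorname{dist}_{L^2(Q)}(u_d,\mathcal M)^2+\frac{\gamma_v}2\int_Q\min\{v_d,0\}^2 .
\]
\end{theorem}

\begin{remark}
Let the target be smooth and compatible, with $R\not\equiv0$. For $\gamma_f=0$ the infimum of $J$ is zero and is not attained. Hence the assumption in \cite{BGPR} that either $\gamma_f>0$ or the set of controls is bounded cannot be removed.

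A minimizer of \eqref{OCP} has the least norm among all controls that track at least as well. So Theorem \ref{th:structure}(ii) also gives the cost of tracking. The least value of $\|f\|_{L^p}$ for which the first integral in $J$ is at most $\delta^2$ is asymptotic, as $\delta\to0$, to
\[
((1-\beta)\cB)^{3/2}(p\beta\cB)^{1/p}\,\delta^{-3}.
\]
\end{remark}

\begin{remark}
With $q'=4p/(p-2)$, duality gives
\[
\cB=\int_0^T\Big(\sup\Big\{\int_{\Omega_c}R(t)\phi:\ \|c(t)^{-1/q}\nabla\phi\|_{L^{q'}(\Omega_c)}\le1\Big\}\Big)^qdt .
\]
As $p\downarrow2$ we have $q'\to\infty$, and $c\to C_2w$ uniformly by \eqref{cbounds}. By weak compactness, as in \cite{EG},
\[
\lim_{p\downarrow2}\cB=\frac43\Big(\frac32\Big)^{1/4}\int_0^T\sup_{|\nabla\phi|\le w(t)}\int_{\Omega_c}R(t)\phi\,dx\,dt .
\]
The supremum is the Monge--Kantorovich distance between the positive and negative parts of $R(t)$ for the metric $w\,|dx|$. The order of the limits matters in our argument, and we make no claim about $p=2$ itself. Nor do we claim that a plane wave is exactly optimal for a fixed $p>2$.
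\end{remark}

The upper bound in Theorem \ref{th:value} comes from waves of amplitude $\eps^{1/2}$ and wavelength $\eps$. The main difficulty is the lower bound. Controls of size $\eps^{-3/2}$ in $L^p$ can create tall chemical spikes, which might carry cells more cheaply than small waves do. We exclude this with two estimates. The first is a maximal regularity estimate for $\log(1+v)$, with a constant that grows more slowly than any power of $\sup v$. The second is a free energy estimate, renormalized in the variable $\log u-\kappa v$.

Section \ref{sec:prelim} collects the tools. Theorems \ref{th:value}, \ref{th:structure} and \ref{th:closure} are proved in Sections \ref{sec:value}, \ref{sec:structure} and \ref{sec:closure}.

\section{Preliminary results}\label{sec:prelim}

We write $\|\cdot\|_s$ for space--time $L^s$ norms. The space $W^{2,1}_s$ consists of the functions with one time derivative and two space derivatives in $L^s$. Controls are extended by zero to $Q$.

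\subsection{Known results}

\begin{theorem}[{\cite[Sections 3 and 4]{BGPR}}]\label{th:BGPR}
For each $f\in L^p(Q_c)$, system \eqref{KS} has a unique nonnegative weak solution. If $f_n\rightharpoonup f$ in $L^p(Q_c)$, then $(u_n,v_n,\nabla v_n)\to(u,v,\nabla v)$ in $L^2(Q)$. In particular, the minimum in \eqref{OCP} is attained.
\end{theorem}

This is proved in \cite{BGPR} for $p$ close to $2$, and it follows for larger $p$ by inclusion. If $f\in C_c^\infty(Q_c)$, parabolic regularity and the maximum principle show that $u$ and $v$ are positive and belong to $C^{2,1}(\overline Q)$.

\begin{theorem}[Maximal regularity, {\cite[Chapter IV]{LSU}}]\label{th:maxreg}
Let $1<s<\infty$. If $HV=g$ in $Q$, $\partial_nV=0$ and $V(0)=0$, then $\|V\|_{W^{2,1}_s(Q)}\le C\|g\|_s$. Moreover, $W^{2,1}_s(Q)\subset L^\infty(Q)$ for $s>2$.
\end{theorem}

By interpolation, $C$ is uniform for $s\in[2,3]$. We also use the usual local form of this estimate. For $z=(t,x)\in\R\times\Omega$, let
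\[
Q_\rho(z)=(t-\rho^2,t+\rho^2)\times(B_\rho(x)\cap\Omega).
\]

\begin{theorem}[Harnack inequality, \cite{ArS}]\label{th:Harnack}
Let $s_0>2$. There are $\rho_0,c_0\in(0,1)$ and $C_0\ge1$, depending only on $\Omega$ and $s_0$, with the following property. Suppose that
\begin{equation}\label{good}
\rho\le\rho_0,\qquad\rho^{2s_0-4}\int_{Q_\rho(z)}|g|^{s_0}\le1,
\end{equation}
and that $W>0$ solves $HW=gW$ in $Q_\rho(z)$, with $\partial_nW=0$ on $\partial\Omega$. Then, for points of $Q_{c_0\rho}(z)$ with $t_1<t_2$,
\[
\log W(t_1,x_1)\le\log W(t_2,x_2)+C_0\Big(1+\frac{|x_1-x_2|^2}{t_2-t_1}\Big).
\]
\end{theorem}

The result in \cite{ArS} is an interior one, for equations with measurable coefficients. The boundary case reduces to it by flattening and even reflection.

For a Schwartz function $\pi$ on $\R^3$, let $\pi(D_\eps)$ be the Fourier multiplier with symbol $\pi(\eps^2\tau,\eps k)$. It is the convolution with a kernel whose $L^1$ norm does not depend on $\eps$. Its commutator with a Lipschitz function has norm $O(\eps)$ on every $L^s(\R^3)$, $1\le s\le\infty$.

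\begin{theorem}\label{th:tools}
Consider a sequence $\eps\to0$.
\begin{enumerate}
\item[(a)] {\rm(Decomposition lemma, see \cite{FMP}.)} Let $\cF_\eps$ be bounded in $L^p(Q)$. Along a subsequence, there are $M_\eps\to\infty$ such that $|\cF_\eps|^p1_{\{|\cF_\eps|\le M_\eps\}}$ is equi-integrable.
\item[(b)] {\rm(Semiclassical measures, see \cite{GMMP}.)} Let $\cV_\eps$ be bounded in $L^2(Q)$. Along a subsequence, there is a finite measure $\nu\ge0$ on $Q\times\R^3$ such that
\[
\int_{\R^3}\pi_1(D_\eps)(\theta_1\cV_\eps)\,\overline{\pi_2(D_\eps)(\theta_2\cV_\eps)}\to\int\theta_1(z)\overline{\theta_2(z)}\,\pi_1(\zeta)\overline{\pi_2(\zeta)}\,d\nu
\]
for all $\theta_i\in C_c^\infty(Q)$ and all Schwartz functions $\pi_i$.
\end{enumerate}
\end{theorem}

The use of different scales in $t$ and $x$ does not affect the proof of (b).

\subsection{The cost of a mean flux}
Fix $a,b>0$. For $\zeta=(\tau,k)\neq0$, put $\xi=|k|^4/(\tau^2+|k|^4)$ and
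\begin{equation}\label{symbols}
\sA=\frac{\gamma_v+\gamma_u\kappa^2a^2\xi}2,\qquad
\sP=\frac{\tau^2+|k|^4}{b^2},\qquad
\sJ=-\kappa^2a\,\frac{\tau|k|^2k}{\tau^2+|k|^4}.
\end{equation}
At $\zeta=0$ we set $\xi=0$ and $\sJ=0$. If $0<\xi<1$, then
\[
\frac{\sA^{3/4}\sP^{1/4}}{|\sJ|}=\frac{(\gamma_v+\gamma_u\kappa^2a^2\xi)^{3/4}}{(2\xi)^{3/4}\kappa^2a\sqrt{b(1-\xi)}} .
\]
The right-hand side blows up at $\xi=0$ and $\xi=1$. Its only critical point solves $2\xi(\gamma_v+\gamma_u\kappa^2a^2\xi)=3\gamma_v(1-\xi)$, and so equals $\xi_*$. Therefore
\begin{equation}\label{symbolineq}
w|\sJ|\le\sA^{3/4}\sP^{1/4},
\end{equation}
and for $\zeta\ne0$ equality holds exactly when $\xi=\xi_*$.

\begin{lemma}\label{lem:cell}
For every $j\in\R^2$,
\[
\inf\{\cE_{a,b}(\psi):\cJ_a(\psi)=j\}=c(a,b)|j|^q .
\]
The function $c$ is continuous and satisfies \eqref{cbounds}. If $\gamma_u$ and $\gamma_v$ are both multiplied by $\lambda>0$, then $c$ is multiplied by $\lambda^{1-\beta}$. Finally, the inequality $\cE_{a,b}(\psi)\ge c|\cJ_a(\psi)|^q$ also holds for smooth $\psi$ supported in the interior of a rectangular box, the means being taken over the box.
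\end{lemma}

\begin{proof}
Write $\cE_{a,b}=A+P/p$, where $A$ is the quadratic part. Replacing $\psi$ by $\alpha\lambda^{-2}\psi(\lambda^2t,\lambda x)$ changes $(A,P,\cJ_a)$ into $(\alpha^2A,\alpha^p\lambda^{2p}P,\alpha^2\lambda\cJ_a)$. Rotations in $x$ rotate $\cJ_a$. These operations preserve $A^{1-\beta}P^\beta|\cJ_a|^{-q}$. If $\cJ_a\ne0$, they allow us to prescribe both a nonzero value of $\cJ_a$ and the ratio $P/A$.

Young's inequality gives $A+P/p\ge C_pA^{1-\beta}P^\beta$, with equality for one value of $P/A$. This proves the first assertion, together with the formula
\[
c=C_p\inf_\psi\frac{A^{1-\beta}P^\beta}{|\cJ_a|^q}=C_p\inf_\psi\Big(\frac{A^{3/4}P^{1/(2p)}}{|\cJ_a|}\Big)^q .
\]
The dependence on $\lambda$ follows. So does continuity, since a small change of $(a,b)$ multiplies $A$, $P$ and $\cJ_a$ by factors close to $1$, uniformly in $\psi$.

Let $n_\zeta$ be the squared moduli of the Fourier coefficients of $H\psi$. By Parseval's identity and H\"older's inequality,
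\[
A=\sum n_\zeta\sA(\zeta),\qquad\cJ_a=\sum n_\zeta\sJ(\zeta),\qquad P^{2/p}\ge\sum n_\zeta\sP(\zeta).
\]
Hence \eqref{symbolineq} yields $w|\cJ_a|\le A^{3/4}P^{1/(2p)}$, which is the lower bound in \eqref{cbounds}. The upper bound is the value for $\psi=\cos(\tau t+k\cdot x)$ with $\xi=\xi_*$.

For the last assertion, extend $\psi$ periodically and approximate it in $C^4$ by its Fourier sums.
\end{proof}

\subsection{Maximal regularity for the logarithm}
The next lemma is a relative of Hamilton's gradient estimate \cite{Ha} and of maximal regularity for viscous Hamilton--Jacobi equations \cite{CiG}. What matters here is that the bound is linear in $g$ and subexponential in $Y$.

\begin{lemma}\label{lem:log}
Let $s>2$ and $Y\ge3$. Let $W\in C^{2,1}(\overline Q)$ satisfy $HW=gW$, $\partial_nW=0$, $W(0)=1+v_0$ and $1\le W\le e^Y$. Then $y=\log W$ satisfies
\[
\|\partial_ty\|_s+\|\nabla y\|_{2s}^2\le e^{C(\log Y)^2}(1+\|g\|_s),\qquad C=C(\Omega,T,s,v_0).
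\]
\end{lemma}

\begin{proof}
Extend $W$ by $1+v_0$ for $-1<t<0$, and by the Neumann heat flow for $T<t<T+1$. Extend $g$ accordingly, and by zero for all other times. Fix $s_0\in(2,s)$, and call $Q_\rho(z)$ \emph{good} if \eqref{good} holds. A cylinder of smaller radius contained in a good one is good.

\smallskip
\textbf{Step 1:} Decay of large oscillations. We claim that there are $Y_0$ and $\theta\in(0,1)$ with the following property. If $z\in Q$, $Q_\rho(z)$ is good and $\osc_{Q_\rho(z)}y\le Z$ with $Z\ge Y_0$, then
\[
\osc_{Q_{\rho/Z}(z)}y\le(1-\theta)Z .
\]

Translate and rescale so that $z=0$ and $c_0\rho=1$. Then $\|g\|_{L^{s_0}(Q_1)}\le1$. Multiply $W$ by a constant so that $0\le y\le Z$ in the cylinder. All balls below are intersected with the rescaled domain. Set
\[
h=16C_0/Z,\qquad D=(-h,h)\times B_{1/4},\qquad M=\sup_{B_1}y(-2h,\cdot).
\]
For large $Y_0$ we have $\sqrt h<1/4$ and $Q_{\rho/Z}\subset D$. Theorem \ref{th:Harnack} gives $y\ge M-C_0-Z/4$ in $D$. If $M\ge Z/2$, it follows that $\osc_Dy\le3Z/4+C_0$.

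Suppose now that $M<Z/2$. Let $\lambda=1/(64h)=Z/(1024C_0)$ and $\phi=\chi e^{-\lambda(|x|-1/2)_+}$, where $\chi$ is a cutoff supported in $\{|x|<1\}$ and equal to $1$ for $|x|\le3/4$. Testing the equation by $\phi^2W$ gives
\[
\frac12\frac d{dt}\int\phi^2W^2+\int|\nabla(\phi W)|^2=\int|\nabla\phi|^2W^2+\int g\,\phi^2W^2 .
\]
We have $|\nabla\phi|^2\le2\lambda^2\phi^2+Ce^{-\lambda/2}$. Using Ladyzhenskaya's inequality for the last term, we obtain
\[
\frac d{dt}\int\phi^2W^2\le\big(4\lambda^2+C+C\|g(t)\|_{L^2(B_1)}^2\big)\int\phi^2W^2+Ce^{2Z-\lambda/2}.
\]
Since $16\lambda^2h=\lambda/4$, Gronwall's lemma shows that, for $|t|\le2h$,
\[
\int_{B_{1/2}}W(t)^2\le Ce^{\lambda/4}\big(e^{2M}+e^{2Z-\lambda/2}\big)\le Ce^{2Z-\lambda/4}.
\]
For $(t,x)\in D$, Theorem \ref{th:Harnack} gives $W(t,x)^2\le Ch^{-1}\int_{B_{\sqrt h}(x)}W(t+h)^2$. Thus $0\le y\le Z-\lambda/8+C\log Z$ in $D$. In both cases the claim follows if $Y_0$ is large.

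\smallskip
\textbf{Step 2:} A local estimate. Starting from $Z=Y$, we apply Step 1 at most $C\log Y$ times. Each application divides the radius by at most $Y$. Hence there is $N=e^{C(\log Y)^2}\ge4$ such that $\osc_{Q_{\rho/N}(z)}y\le Y_0$ whenever $z\in Q$ and $Q_\rho(z)$ is good.

Put $\varrho=\rho/N$. On $Q_\varrho(z)$, a constant multiple of $W$ takes values in $[1,e^{Y_0}]$. We apply to it the local $W^{2,1}_s$ estimate and the Gagliardo--Nirenberg inequality $\|\nabla W\|_{L^{2s}}^2\le C\|W\|_{L^\infty}\|W\|_{W^{2,s}}$. After scaling, this gives
\begin{equation}\label{local}
\fint_{Q_{\varrho/2}(z)}\big(|\partial_ty|^s+|\nabla y|^{2s}\big)\le C\varrho^{-2s}+C\fint_{Q_\varrho(z)}|g|^s .
\end{equation}

\smallskip
\textbf{Step 3:} Integration. Let $\rho(z)$ be the largest radius for which $Q_\rho(z)$ is good. Either $\rho(z)=\rho_0$, or the second inequality in \eqref{good} is an equality. Therefore
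\[
\rho(z)^{-2s_0}\le C+C\,\mathbf M(|g|^{s_0})(z),
\]
where $\mathbf M$ is the parabolic maximal operator. Since $s>s_0$, we get $\int_Q\rho(z)^{-2s}dz\le C(1+\|g\|_s^s)$.

The function $\rho$ is $1$-Lipschitz for the metric $\max\{|x-x'|,|t-t'|^{1/2}\}$. So $\varrho=\rho/N$ varies by at most $\varrho(z)/4$ on $Q_{\varrho(z)}(z)$. We may thus integrate \eqref{local} over $z\in Q$ and use Fubini's theorem, obtaining
\[
\int_Q\big(|\partial_ty|^s+|\nabla y|^{2s}\big)\le CN^{2s}(1+\|g\|_s^s).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:value}}\label{sec:value}

Suppose first that $\cI(\gamma_f)\to0$. The optimal states then converge to the target in $L^2(Q)^2$. The mass balance passes to the limit, so $\int_\Omega R(t)=0$. In $(0,T)\times(\Omega\setminus\overline\Omega_c)$ the second equation is linear, so $S=0$ there. In the same set, $(H+1)(v-v_d)=u-u_d$, and hence $\nabla v\to\nabla v_d$ in $L^2_{\rm loc}$. Thus the first equation also passes to the limit there, and $R=0$. The target is therefore compatible.

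From now on the target is compatible. Constants $C$ do not depend on $\eps$. Note that $\gamma_f=\eps^{1+3p/2}$, so that
\begin{equation}\label{scaledJ}
\frac{J(f)}\eps=\int_Q\Big(\frac{\gamma_u}2\frac{|u-u_d|^2}\eps+\frac{\gamma_v}2\frac{|v-v_d|^2}\eps+\frac1p|\eps^{3/2}f|^p\Big).
\end{equation}

\subsection{The upper bound}

\begin{lemma}\label{lem:upper}
One has $\limsup_{\gamma_f\to0}\cI(\gamma_f)/\eps\le\cB$.
\end{lemma}

\begin{proof}
Solving the Stokes problem in $\Omega_c$ with divergence $-R(t)$ gives an element of $\mathcal A$ which is smooth on $\overline Q_c$ and vanishes on $\partial\Omega_c$. Moreover, smooth compactly supported solenoidal fields are dense among the $L^q$ fields orthogonal to gradients. For both facts see \cite[Chapters III and IV]{Ga}. So it suffices to prove the bound with $\int_{Q_c}c|j|^q$ in place of $\cB$, for a fixed smooth $j\in\mathcal A$ vanishing on $\partial\Omega_c$. We extend $j$ by zero; then $R=-\nabla\cdot j$ in $Q$.

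\smallskip
\textbf{Step 1:} A profile with prescribed flux. A \emph{profile} is a family of patterns $\Psi(z,\cdot)$ with a fixed finite set of frequencies and with coefficients in $C^\infty(\overline Q_c)$. Differential operators applied to a profile act on its second argument.

Fix $\eta>0$. Choose finitely many disjoint cubes $K_i\Subset Q_c$, with centres $z_i$ and sides less than $\eta$. Choose them together with cutoffs $\theta_i\in C_c^\infty(K_i;[0,1])$, so that $\sum\theta_i=1$ in $Q_c$ outside a set of measure less than $\eta$. By Lemma \ref{lem:cell}, there are patterns $\psi_i$ with flux $j(z_i)$ and cost at most $c(z_i)|j(z_i)|^q+\eta$, for the coefficients $(u_d,v_d)(z_i)$. The flux of the profile $\sum\theta_i\psi_i$ is
\[
j^0=\sum_i\theta_i^2\,\frac{u_d}{u_d(z_i)}\,j(z_i).
\]

Let $e_1,\dots,e_4$ be the vectors $(\pm1,0)$ and $(0,\pm1)$. Take $\psi_l'=b_l\cos(e_l\cdot x-\tau_lt)$, where $\tau_l\in[1,2]$ is chosen so that its frequencies occur in no $\psi_i$, and $b_l$ so that $\cJ_1(\psi'_l)=e_l$. The $b_l$ are bounded independently of $\eta$. For a smooth field $j'$ on $\overline Q_c$, put $d=(j'-j^0)/u_d$ and
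\[
\Psi[j']=\sum_i\theta_i\psi_i+\sum_{l=1}^4\alpha_l\psi_l',\qquad
\alpha_l=\Big(\frac{\sqrt{(d\cdot e_l)^2+\eta^2}+d\cdot e_l}2\Big)^{1/2}.
\]
The $\alpha_l$ are smooth and $\sum\alpha_l^2e_l=d$. Distinct frequencies do not interact in the quadratic form $\cJ$. Hence
\begin{equation}\label{exactflux}
\cJ_{u_d(z)}\big(\Psi[j'](z,\cdot)\big)=j'(z)\qquad\text{for all }z\in\overline Q_c .
\end{equation}
For $j'=j$, the $\alpha_l$ tend to zero in $L^p(Q_c)$ as $\eta\to0$. By Minkowski's inequality and the continuity of $c$,
\begin{equation}\label{profilecost}
\limsup_{\eta\to0}\int_{Q_c}\cE_{u_d,v_d}(\Psi[j])\,dz\le\int_{Q_c}c|j|^q .
\end{equation}
We keep $\eta$ fixed until the end of the proof.

\smallskip
\textbf{Step 2:} An approximate solution. Let $\delta=\eps^{3/5}$. Take a smooth $\chi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$, and set
\[
\chi(t,x)=\chi_0(\eps^{-7/5}t)\,\chi_0\big(\eps^{-2/5}\operatorname{dist}(x,\R^2\setminus\Omega_c)\big).
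\]
Let $\cS^\alpha$ be the class of real scalar or vector sums
\[
G=\eps^\alpha\sum_{\zeta=(\tau,k)}a_\zeta(z)\,e^{i(\tau t/\eps^2+k\cdot x/\eps)} .
\]
Here $\zeta$ ranges over a finite set independent of $\eps$. The amplitudes may depend on $\eps$, are supported in $\operatorname{supp}\chi$, and satisfy $|(\eps^2\partial_t)^m(\eps\nabla)^na_\zeta|\le C_{m,n}\delta^{m+n}$ for all $m,n$. We write $[G]$ for the term with $\zeta=0$.

Products add the indices $\alpha$, and a space derivative lowers $\alpha$ by one. A derivative falling on an amplitude gains a further factor $\delta$. On the amplitude $a_\zeta$, the operator $\eps^2H$ acts as
\[
i\tau+|k|^2+\big(\eps^2\partial_t-2i\eps k\cdot\nabla-\eps^2\Delta\big),
\]
and the operator in parentheses gains a factor $\delta$. For $\zeta\ne0$ we invert it by a Neumann series with four terms. This associates with each $G\in\cS^\alpha$ a sum $\mathcal PG\in\cS^{\alpha+2}$ such that
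\[
[\mathcal PG]=0,\qquad H\mathcal PG+G=[G]+O(\eps^{\alpha+2}).
\]
Up to $O(\delta)$, the amplitudes of $\mathcal PG$ are $-a_\zeta/(i\tau+|k|^2)$.

Let $\Psi$ be a profile, evaluated from now on at $(z;t/\eps^2,x/\eps)$. Define $V_1=\eps^{1/2}\chi H\Psi$ and, successively,
\begin{align*}
G_1&=\kappa u_d\nabla V_1,&U_1&=\nabla\cdot\mathcal PG_1\in\cS^{1/2},\\
G_2&=\kappa U_1\nabla V_1,&U_2&=\nabla\cdot\mathcal PG_2\in\cS^{1},\\
G_3&=\kappa U_2\nabla V_1+\kappa U_1\nabla v_d,&U_3&=\nabla\cdot\mathcal PG_3\in\cS^{3/2}.
\end{align*}
Computing the leading amplitudes, we find $U_1=\eps^{1/2}(-\kappa u_d\chi\Delta\Psi+O(\delta))$ and
\[
[G_1]=0,\qquad[G_2]=\chi^2\cJ_{u_d}(\Psi)+O(\delta),\qquad[G_3]=\eps^{1/2}\big(\chi^3\mathcal C(\Psi)+O(\delta)\big).
\]
Here $\mathcal C(\Psi)$ is $u_d$ times a fixed cubic form in the coefficients of $\Psi$. To cancel this cubic term, we choose
\[
\Psi=\Psi\big[j-\eps^{1/2}\mathcal C(\Psi[j])\big].
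\]
Its coefficients differ from those of $\Psi[j]$ by $O(\eps^{1/2})$ in every $C^n(\overline Q_c)$, so the preceding estimates hold uniformly. By \eqref{exactflux},
\[
[G_2]+[G_3]-j=(\chi^2-1)j+\eps^{1/2}(\chi^3-\chi^2)\,\mathcal C(\Psi[j])+O(\delta).
\]
The right-hand side is bounded, and it is $O(\delta)$ in $L^2(Q)$. Indeed, within $Q_c$ we have $\chi=1$ outside two layers. The initial layer has measure $O(\eps^{7/5})$. The lateral layer has measure $O(\eps^{2/5})$, and $|j|\le C\eps^{2/5}$ in it.

Set $\Phi=\mathcal PG_1+\mathcal PG_2+\mathcal PG_3=O(\eps^{3/2})$ and
\[
\bar u=u_d+\nabla\cdot\Phi=u_d+U_1+U_2+U_3,\qquad\bar v=v_d+V_1 .
\]
Then $\kappa\bar u\nabla\bar v=\kappa u_d\nabla v_d+G_1+G_2+G_3+O(\eps)$. The reaction term changes by $(r-2\mu u_d)\nabla\cdot\Phi+O(\eps)$, which is of the form $\nabla\cdot O(\eps^{3/2})+O(\eps)$. Consequently,
\begin{equation}\label{residual}
\begin{gathered}
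\mathcal R:=H\bar u+\kappa\nabla\cdot(\bar u\nabla\bar v)-r\bar u+\mu\bar u^2=\nabla\cdot G+g,\\
\|G\|_\infty\le C,\qquad\|G\|_2+\|g\|_\infty\le C\delta,\qquad G=0\text{ on }\partial\Omega .
\end{gathered}
\end{equation}
The pair $(\bar u,\bar v)$ satisfies the initial and boundary conditions, and it converges uniformly to $(u_d,v_d)$.

\smallskip
\textbf{Step 3:} An exact solution. The function $h=H\bar v+\bar v-\bar u$ is smooth and vanishes outside $\overline Q_c$. Let $(u,v)$ be the local classical solution of \eqref{KS} with $h$ in place of $fv1_{\Omega_c}$. It satisfies $u>0$. It exists as long as $\|u(t)\|_{L^2}$ stays bounded, because this bounds $\nabla v(t)$ in every $L^s(\Omega)$, $s<\infty$, and then $u$ in $L^\infty$ (see \cite{BBTW}).

Write $u=\bar u(1+\rho)$ and $v=\bar v+\tilde v$, and let $N(t)=\sup_{t'\le t}\|\rho(t')\|_{L^2}$. Since $(H+1)\tilde v=\bar u\rho$ and $\tilde v(0)=0$, heat semigroup estimates give
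\begin{equation}\label{vtilde}
\|\tilde v(t)\|_{W^{1,4}(\Omega)}\le CN(t).
\end{equation}
The field $\Sigma=\kappa\bar u\nabla\bar v-\nabla\bar u$ is tangent to $\partial\Omega$ and satisfies $\partial_t\bar u+\nabla\cdot\Sigma=r\bar u-\mu\bar u^2+\mathcal R$. The equation for $\rho$ is
\[
\bar u\,\partial_t\rho+\Sigma\cdot\nabla\rho-\nabla\cdot(\bar u\nabla\rho)+\kappa\nabla\cdot\big(\bar u(1+\rho)\nabla\tilde v\big)=-(1+\rho)(\mu\bar u^2\rho+\mathcal R).
\]
We test it by $\rho$ and use $1+\rho>0$. This gives
\begin{align*}
\frac12\frac d{dt}\int_\Omega\bar u\rho^2+\int_\Omega\bar u|\nabla\rho|^2
&\le C\int_\Omega\rho^2-\int_\Omega\Big(\rho+\frac{\rho^2}2\Big)g\\
&\quad+\int_\Omega(1+\rho)(\kappa\bar u\nabla\tilde v+G)\cdot\nabla\rho .
\end{align*}
As long as $N\le1$, estimates \eqref{residual} and \eqref{vtilde} and Ladyzhenskaya's inequality yield $N(t)^2\le C\delta^2+C\int_0^tN^2$. For small $\eps$, the solution therefore exists on $[0,T]$, and
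\[
\|u-\bar u\|_2+\|v-\bar v\|_\infty\le C\delta=o(\eps^{1/2}).
\]
In particular $v\to v_d$ uniformly. So $f=h/v$ is a bounded control, and $(u,v)$ is its state.

\smallskip
\textbf{Step 4:} The cost. Up to errors that tend to zero in $L^2$, $L^2$ and $L^p$ respectively, the functions $\eps^{-1/2}(u-u_d)$, $\eps^{-1/2}(v-v_d)$ and $\eps^{3/2}f$ vanish outside $Q_c$ and are given in $Q_c$ by
\[
-\kappa u_d\Delta\Psi[j],\qquad H\Psi[j],\qquad H^2\Psi[j]/v_d .
\]
A continuous function of an oscillating profile converges weakly to its mean. This follows from the Riemann--Lebesgue lemma for polynomials, and from uniform approximation in general. By \eqref{scaledJ}, $J(f)/\eps\to\int_{Q_c}\cE_{u_d,v_d}(\Psi[j])$. Now \eqref{profilecost} completes the proof.
\end{proof}

\subsection{Estimates for states of small cost}\label{ss:apriori}
In this subsection and the next, we consider a sequence $\eps\to0$ and controls $f\in C_c^\infty(Q_c)$ with $J(f)\le C\eps$. With $U=u-u_d$ and $V=v-v_d$, this means that
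\begin{equation}\label{basic}
\|U\|_2^2+\|V\|_2^2\le C\eps,\qquad\|f\|_p\le C\eps^{-3/2}.
\end{equation}
Fix a smooth function $\Gamma$ with $0\le\Gamma'\le1$, equal to the identity on $[0,\max v_d+1]$ and constant near $+\infty$. Define $\hat v=\Gamma(v)$ and $\hat V=\hat v-v_d$, so that $|\hat V|\le|V|$. Write $\nabla_\eps=\eps\nabla$, $\Delta_\eps=\eps^2\Delta$, $H_\eps=\eps^2H$, and
\[
\cU=\eps^{-1/2}U,\qquad\cV=\eps^{-1/2}\hat V,\qquad\cF=\eps^{3/2}f,\qquad j_\eps=\kappa U\nabla\hat V=\kappa\,\cU\,\nabla_\eps\cV .
\]

\begin{lemma}\label{lem:apriori}
Under \eqref{basic} the following hold.
\begin{enumerate}
\item[(a)] $H_\eps\cV-v_d\cF\to0$ in $L^2(Q)$, and $\nabla_\eps\cV$ is bounded in $L^m(Q)$ for some $m>2$.
\item[(b)] $\kappa u\nabla v=\kappa u\nabla\hat v+X+\nabla Z$, where $\|X\|_1\to0$ and $\|Z\|_1\le C\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1:} Polynomial bounds. The mass balance gives $\sup_t\int_\Omega u\le C$. Let $2<s_1<\min\{p,3\}$. Testing the first equation by $u^{s_1-2}$, we get
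\[
\frac1{s_1-1}\frac d{dt}\int_\Omega u^{s_1-1}+\mu\int_\Omega u^{s_1}\le\int_\Omega u^{s_1-1}\Big(r-\kappa\frac{s_1-2}{s_1-1}\Delta v\Big).
\]
Hence $\|u\|_{s_1}\le C+\mu^{-1}|\kappa|(s_1-2)\|\Delta v\|_{s_1}$. We fix $s_1$ so close to $2$ that the last term can be absorbed when Theorem \ref{th:maxreg} is applied to the second equation. With $1/a=1/s_1-1/p$, we obtain
\[
\|u\|_{s_1}+\|v\|_\infty\le C+C\|fv\|_{s_1}\le C+C\|f\|_p\|v\|_2^{2/a}\|v\|_\infty^{1-2/a}.
\]
Therefore $\|u\|_{s_1}+\|v\|_\infty\le C\eps^{-3a/4}$. Since $\|u\|_2\le C$, interpolation provides $s\in(2,s_1)$ such that
\begin{equation}\label{us}
\int_Qu^s\le C\eps^{-1/2}.
\end{equation}

\smallskip
\textbf{Step 2:} The logarithm of the chemical. The function $W=1+v$ solves $HW=gW$ with $|g|\le|f|+u+1$. By Step 1, Lemma \ref{lem:log} applies with $Y=C|\log\eps|$. So $y=\log(1+v)$ satisfies
\begin{equation}\label{ybound}
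\|\partial_ty\|_s+\|\nabla y\|_{2s}^2\le\eps^{-3/2-o(1)}.
\end{equation}
Let $E\subset Q$ be the set where $|U|+|V|>\min\{1,\frac12\min u_d\}$. By \eqref{basic},
\begin{equation}\label{Ebound}
\int_E(1+u^2+v^2)\le C\eps .
\end{equation}
Put $\Lambda=u(1+|\log u|)$. Then $\int_E\Lambda^b\le C_b\eps$ for $1\le b<2$. With $\sigma=\frac14-\frac1{2s}>0$, H\"older's inequality gives
\begin{equation}\label{Lambda}
\int_E\Lambda|\partial_ty|\le\eps^{2\sigma-1-o(1)},\qquad\int_E\Lambda|\nabla y|\le\eps^{\sigma-o(1)}.
\end{equation}

\smallskip
\textbf{Step 3:} Proof of (a). By the chain rule,
\[
H\hat V-v_df=(\Gamma'(v)v-v_d)f+\Gamma'(v)(u-v)-Hv_d-\Gamma''(v)|\nabla v|^2 .
\]
Fix $s_2\in(2,s)$. We claim that each term on the right is $o(\eps^{-3/2})$ in $L^{s_2}(Q)$. For the first, $\Gamma'(v)v-v_d$ is bounded and tends to zero in measure, while $s_2<p$. For the next two, use \eqref{us}. The last term is bounded by $C|\nabla y|^21_E$, so its norm is at most $\eps^{-3/2-o(1)}|E|^{1/s_2-1/s}$ by \eqref{ybound}. This proves the claim and the first part of (a).

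Theorem \ref{th:maxreg} now gives $\|\hat V\|_{W^{2,1}_{s_2}}\le C\eps^{-3/2}$. Define $m>2$ by $\frac1m=\frac14+\frac1{2s_2}$. The Gagliardo--Nirenberg inequality yields
\[
\|\nabla\hat V\|_m\le C\|\hat V\|_2^{1/2}\|\hat V\|_{W^{2,1}_{s_2}}^{1/2}\le C\eps^{-1/2}.
\]

\smallskip
\textbf{Step 4:} A renormalized free energy. Let $\omega=\log u-\kappa v$, so that $\partial_tu=\nabla\cdot(u\nabla\omega)+ru-\mu u^2$. For any smooth function $B$, evaluated at $\omega$,
\begin{equation}\label{entropy}
\begin{split}
\frac d{dt}\int_\Omega uB&+\int_\Omega(B'+B'')\,u|\nabla\omega|^2\\
&=\int_\Omega(ru-\mu u^2)(B+B')-\kappa\int_\Omega uB'\,\partial_tv .
\end{split}
\end{equation}
Set $L=8|\log\eps|$ and $n=\sqrt{4+\omega^2}$, and choose
\[
B(0)=0,\qquad B'(\omega)=\frac1{n\,(1+e^{(L-n)/4})}.
\]
Then $|B''|\le B'/2$, so $B'+B''\ge B'/2$. Since $\log(1+v)\le CL$, we also have
\[
|B|+B'\le C\log(2+|\omega|)\le C(L+|\log u|),\qquad B\ge-C\big(L+\max\{-\log u,0\}\big).
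\]

We integrate \eqref{entropy} over $(0,T)$ and estimate each term. The integral $\int_\Omega uB$ is at most $C$ at $t=0$, and at least $-CL$ at $t=T$. The reaction term contributes at most $C\eps^{-1/2}$, by \eqref{us}. In the last term we write $\partial_tv=(1+v)\partial_ty$. Outside $E$, the functions $u$, $v$ and $\omega$ are bounded, so $uB'(1+v)\le C\eps^2$. On $E$, we use $1+v\le Cn(1+|\log u|)$, which gives $uB'(1+v)\le C\Lambda$. By \eqref{ybound} and \eqref{Lambda}, and because $2\sigma-1<-\frac12$,
\[
\int_QB'(\omega)\,u|\nabla\omega|^2\le\eps^{2\sigma-1-o(1)}.
\]
For small $\eps$, the set $\{|\omega|\ge L\}$ is contained in $E$, and $B'\ge1/(2n)$ on it. Moreover $\int_Eun\le C\eps$ by \eqref{Ebound}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{badflux}
\int_{\{|\omega|\ge L\}}u|\nabla\omega|\le\eps^{\sigma-o(1)}.
\end{equation}

\smallskip
\textbf{Step 5:} Proof of (b). Let $\vartheta:\R\to[0,1]$ be smooth, equal to $0$ on $[-L,L]$ and to $1$ outside $[-L-1,L+1]$, with $|\vartheta'|\le2$. Since $\kappa u\nabla v=\nabla u-u\nabla\omega$, the identity in (b) holds with
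\[
Z=u\,\vartheta(\omega),\qquad X=-(\vartheta+\vartheta')(\omega)\,u\nabla\omega+\kappa\big(1-\vartheta(\omega)-\Gamma'(v)\big)u\nabla v .
\]
We have $\|Z\|_1\le\int_Eu\le C\eps$. The first part of $X$ tends to zero in $L^1$ by \eqref{badflux}. The second part vanishes outside $E$. Where it does not vanish, either $v\le C$ or $|\omega|\le L+1$, and in both cases $1+v\le CL(1+|\log u|)$. It is thus bounded by $CL\Lambda|\nabla y|1_E$, and \eqref{Lambda} finishes the proof.
\end{proof}

\subsection{The lower bound}\label{ss:lower}
By Lemma \ref{lem:apriori}(a), $j_\eps$ is bounded in $L^b(Q)$ for some $b>1$. We pass to a subsequence along which $j_\eps\rightharpoonup j$ in $L^b(Q)$ and
\[
\frac{\gamma_u}2\cU^2+\frac{\gamma_v}2\cV^2\to\mathfrak a,\qquad\frac1p|\cF|^p\to\mathfrak p
\]
weakly-$*$ as measures on $\overline Q$. By Theorem \ref{th:tools}(a), we may also assume that $\tilde\cF=\cF1_{\{|\cF|\le M_\eps\}}$ has equi-integrable $p$-th power, for some $M_\eps\to\infty$. Since $p>2$, we have $\cF-\tilde\cF\to0$ in $L^2(Q)$.

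\begin{lemma}\label{lem:macro}
The field $j$ vanishes a.e.\ outside $Q_c$, and $\int_{Q_c}j\cdot\nabla\phi=\int_{Q_c}R\phi$ for all $\phi\in C^\infty(\overline Q_c)$.
\end{lemma}

\begin{proof}
Let $\theta\in C_c^\infty(Q\setminus\overline Q_c)$. By Lemma \ref{lem:apriori}(a),
\[
\|\nabla_\eps(\theta\cV)\|_2^2=\int\theta\cV\,H_\eps(\theta\cV)\to0 .
\]
This proves the first assertion. Next, Lemma \ref{lem:apriori}(b) gives
\begin{equation}\label{fluxsplit}
\kappa u\nabla v-\kappa u_d\nabla v_d=j_\eps+\kappa U\nabla v_d+\kappa u_d\nabla\hat V+X+\nabla Z .
\end{equation}
By the definition of $R$,
\begin{equation}\label{Ueq}
HU+\nabla\cdot(\kappa u\nabla v-\kappa u_d\nabla v_d)=-R+\big(r-\mu(u+u_d)\big)U .
\end{equation}
Test \eqref{Ueq} by a smooth $\phi$ which has compact support in time and satisfies $\partial_n\phi=0$. Insert \eqref{fluxsplit}, and integrate by parts once more in the terms with $\nabla\hat V$ and $\nabla Z$. In the limit, $\int_Qj\cdot\nabla\phi=\int_QR\phi$. These test functions are dense in $L^{b'}(0,T;W^{1,b'}(\Omega))$, because $b'<\infty$. The lemma follows.
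\end{proof}

We next extract from the states a potential $\psi$ like the one in the definition of $c$. Extend $u_d$ and $v_d$ to smooth positive functions on $\R^3$ that are constant near infinity. Let $\varphi\in C_c^\infty(\R^3;[0,1])$ be even and equal to $1$ near the origin. For $\eta\in(0,1)$, define
\[
\pi_+=e^{-\eta^4\tau^2-\eta^2|k|^2},\qquad\pi_-=\varphi(\tau/\eta^2,k/\eta),\qquad\pi=\pi_+(1-\pi_-).
\]
Let $\Pi_\pm=\pi_\pm(D_\eps)$ and $\Pi=\pi(D_\eps)$. Since $\pi$ vanishes near the origin, the operators $H_\eps^{-1}\Pi$ and $H_\eps^{-2}\Pi$ have Schwartz symbols. For a fixed $\theta\in C_c^\infty(Q;[0,1])$, set
\[
\psi=H_\eps^{-2}\Pi(\theta v_d\tilde\cF).
\]
Below, $o_\eta(1)$ denotes a quantity whose modulus satisfies $\lim_{\eta\to0}\limsup_{\eps\to0}=0$. Norms are taken over $\R^3$.

\begin{lemma}\label{lem:potential}
For fixed $\eta$, the difference $\psi-H_\eps^{-1}\Pi(\theta\cV)$ tends to zero in $L^1\cap L^2$, and so do all its derivatives $(\eps^2\partial_t)^m\nabla_\eps^n$. Moreover,
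\begin{gather}
\|\kappa u_d\Delta_\eps\psi\|_2\le\|\theta\cU\|_2+o_\eta(1),\qquad\|H_\eps\psi\|_2\le\|\theta\cV\|_2+o_\eta(1),\label{pot1}\\
\|H_\eps^2\psi/v_d\|_s\le\|\theta\cF\|_s+o_\eta(1)\qquad\text{for }s=2\text{ and }s=p,\label{pot2}\\
\int\theta^2j_\eps=-\kappa^2\int u_d\,\Delta_\eps\psi\,\nabla_\eps H_\eps\psi+o_\eta(1).\label{pot3}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:apriori}(a),
\begin{equation}\label{microV}
H_\eps(\theta\cV)-\theta v_d\tilde\cF\to0\quad\text{in }L^1\cap L^2 .
\end{equation}
Applying $H_\eps^{-2}\Pi$ proves the first assertion. Since $0\le\pi\le1$, the second inequality in \eqref{pot1} follows.

Now multiply \eqref{Ueq} by $\eps^{3/2}\theta$ and use \eqref{fluxsplit}. Recall that $j_\eps$ is bounded in $L^1$ and that $\eps^{-1/2}Z\to0$ in $L^1$. We find that $H_\eps(\theta\cU)+\kappa\Delta_\eps(u_d\theta\cV)$ is a finite sum of $\nabla_\eps$-derivatives, of order at most two, of functions tending to zero in $L^1$. Apply $H_\eps^{-1}\Pi$ and commute with $u_d$. This gives
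\[
d:=\Pi(\theta\cU)+\kappa u_d\Delta_\eps\psi\to0\quad\text{in }L^1 .
\]
As $d$ is bounded in $L^2$, it also tends to zero in $L^{p'}$. For fixed $\eta$, all scaled derivatives of $\psi$ are bounded in $L^p$. Hence
\begin{equation}\label{dpair}
\int d\,u_d\Delta_\eps\psi\to0,\qquad\int d\,\nabla_\eps H_\eps\psi\to0 .
\end{equation}
Expanding $\|\Pi(\theta\cU)\|_2^2=\|d-\kappa u_d\Delta_\eps\psi\|_2^2$ gives the first inequality in \eqref{pot1}.

The symbol $\pi$ satisfies $|k|(1-\pi^2)\le C\eta(1+|i\tau+|k|^2|)$. Since $\theta\cV$ and $H_\eps(\theta\cV)$ are bounded in $L^2$,
\[
\int\theta^2j_\eps=\kappa\int\Pi(\theta\cU)\,\nabla_\eps\Pi(\theta\cV)+o_\eta(1).
\]
Together with the first assertion and \eqref{dpair}, this proves \eqref{pot3}.

Finally, $H_\eps^2\psi/v_d-\Pi(\theta\tilde\cF)\to0$ in $L^2\cap L^p$ by the commutator estimate. This gives \eqref{pot2} for $s=2$. The operator $\Pi_+$ is a contraction in $L^p$. So for $s=p$ it remains to show that $G=\Pi_-(\theta\tilde\cF)$ satisfies $\|G\|_p=o_\eta(1)$.

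We have $\|\Pi_-H_\eps(\theta\cV)\|_2\le C\eta^2$, and so $\|G\|_2=o_\eta(1)$ by \eqref{microV}. The kernel of $\Pi_-$ has an $L^1$ norm independent of $\eta$ and $\eps$. Given $\alpha>0$, equi-integrability therefore provides a splitting $G=G'+G''$ with $\|G'\|_\infty\le C_\alpha$ and $\|G''\|_p\le\alpha$. Pointwise,
\[
|G|^p\le(2C_\alpha)^{p-2}G^2+2^p|G''|^p .
\]
Since $\alpha$ is arbitrary, $\|G\|_p=o_\eta(1)$.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $\lambda>0$, one has $\lambda\mathfrak a+\mathfrak p\ge\lambda^{1-\beta}c|j|^q\,dz$ as measures.
\end{lemma}

\begin{proof}
The bounds \eqref{basic} do not involve $\gamma_u$ or $\gamma_v$. By the scaling property in Lemma \ref{lem:cell}, it thus suffices to treat $\lambda=1$.

Let $K\subset Q$ be a closed cube with centre $z_0$ and side $\ell$, and put $\mathfrak m_K=(\mathfrak a+\mathfrak p)(K)/|K|$. Take $\theta$ supported in the interior of $K$. The kernel defining $\psi$ is a rescaled Schwartz function. Hence, at a positive distance from $\operatorname{supp}\theta$, the function $\psi$ and its derivatives are smaller than any power of $\eps$. We may therefore multiply $\psi$ by a fixed cutoff, and assume that it is supported in the interior of $K$, without affecting \eqref{pot1}--\eqref{pot3}.

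Apply the last assertion of Lemma \ref{lem:cell} to $\psi(\eps^2t,\eps x)$, with $(a,b)=(u_d,v_d)(z_0)$. By \eqref{pot1} and \eqref{pot2}, its mean cost is at most $(1+C\ell)\mathfrak m_K+o_\eta(1)$. By \eqref{pot3}, its mean flux differs from $\fint_K\theta^2j$ by at most
\[
C\ell\,|K|^{-1}\|\Delta_\eps\psi\|_2\|\nabla_\eps H_\eps\psi\|_2+o_\eta(1)\le C\ell(1+\mathfrak m_K)+o_\eta(1).
\]
Here we used $\|\nabla_\eps H_\eps\psi\|_2^2\le\|H_\eps\psi\|_2\|H_\eps^2\psi\|_2$, and $C$ does not depend on $K$ or $\theta$. Let $\eps\to0$, then $\eta\to0$, and then $\theta\uparrow1$ in the interior of $K$. We obtain
\[
c(z_0)\Big(\Big|\fint_Kj\Big|-C\ell(1+\mathfrak m_K)\Big)_+^q\le(1+C\ell)\,\mathfrak m_K .
\]
The lemma follows from the Lebesgue differentiation theorem as $\ell\to0$.
\end{proof}

We can now conclude. Take a sequence along which $\cI(\gamma_f)/\eps$ tends to its lower limit, which is finite by Lemma \ref{lem:upper}. By Theorem \ref{th:BGPR}, there are controls $f\in C_c^\infty(Q_c)$ with $J(f)\le\cI(\gamma_f)+\eps^2$. For these controls, Lemmas \ref{lem:macro} and \ref{lem:lower} show that $j\in\mathcal A$. Using \eqref{scaledJ} and $|\hat V|\le|V|$, we find
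\begin{equation}\label{chain}
\cB\le\int_{Q_c}c|j|^q\le(\mathfrak a+\mathfrak p)(\overline Q)\le\lim\frac{J(f)}\eps .
\end{equation}
Together with Lemma \ref{lem:upper}, this proves Theorem \ref{th:value}.\qed

\section{Proof of Theorem \ref{th:structure}}\label{sec:structure}

By Theorem \ref{th:BGPR}, each minimizer can be replaced by a control in $C_c^\infty(Q_c)$ so close to it that none of the limits in the statement changes. We may thus use the notation and results of Subsections \ref{ss:apriori} and \ref{ss:lower}, with $J(f)/\eps\to\cB$. It suffices to argue along subsequences.

\smallskip
\textbf{Step 1:} Proof of (i) and (ii). All the inequalities in \eqref{chain} are now equalities. The first gives $j=j_*$. The second, together with Lemma \ref{lem:lower}, gives $\mathfrak a+\mathfrak p=c|j_*|^qdz$. The third gives $\eps^{-1}\int_Q(V^2-\hat V^2)\to0$. Where $V\ne\hat V$ we have $V\ge\hat V\ge0$, and so $(V-\hat V)^2\le V^2-\hat V^2$. Hence
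\begin{equation}\label{VV}
\eps^{-1/2}V-\cV\to0\quad\text{in }L^2(Q).
\end{equation}

Lemma \ref{lem:lower} now reads $(\lambda-1)\mathfrak a\ge(\lambda^{1-\beta}-1)c|j_*|^qdz$. Letting $\lambda\to1$ from both sides, we find $\mathfrak a=(1-\beta)c|j_*|^qdz$. This proves (ii). The first limit in (i) follows from \eqref{fluxsplit}. The second follows from Lemma \ref{lem:apriori}(a), since $H_\eps\cV\to0$ in $\mathcal D'(Q)$.

\smallskip
\textbf{Step 2:} Moments of the semiclassical measure. By \eqref{VV}, we may take $\nu$ to be a semiclassical measure of $\cV$. Evaluate the symbols \eqref{symbols} at $(a,b)=(u_d,v_d)(z)$. By the first assertion of Lemma \ref{lem:potential}, as $\eps\to0$,
\begin{align*}
\|\kappa u_d\Delta_\eps\psi\|_2^2&\to\int\theta^2\pi^2\kappa^2u_d^2\,\xi\,d\nu,\qquad
\|H_\eps^2\psi/v_d\|_2^2\to\int\theta^2\pi^2\sP\,d\nu,\\
-\kappa^2\int u_d\Delta_\eps\psi\,\nabla_\eps H_\eps\psi&\to\int\theta^2\pi^2\sJ\,d\nu .
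\end{align*}
The definition of $\nu$ also gives $\int\theta^2d\nu\le\liminf\|\theta\cV\|_2^2$. By (ii) and convexity, every weak limit of $\cF^2$ in $L^{p/2}(Q)$ is at most $P_*$.

We use these facts in \eqref{pot1}--\eqref{pot3} and let $\eta\to0$. Then $\pi\to1$ away from $\zeta=0$, while $\xi$, $\sP$ and $\sJ$ vanish at $\zeta=0$. By Fatou's lemma, and then by dominated convergence based on \eqref{symbolineq},
\[
\int\theta^2\sA\,d\nu\le\int\theta^2A_*,\qquad\int\theta^2\sP\,d\nu\le\int\theta^2P_*,\qquad\int\theta^2\sJ\,d\nu=\int\theta^2j_* .
\]
Since $\sA\ge\gamma_v/2$, the measure has the form $d\nu_z\,dz$. For a.e.\ $z$,
\begin{equation}\label{moments}
\int\sA\,d\nu_z\le A_*,\qquad\int\sP\,d\nu_z\le P_*,\qquad\int\sJ\,d\nu_z=j_* .
\end{equation}
In particular, $\nu_z=0$ if and only if $j_*(z)=0$.

\smallskip
\textbf{Step 3:} Concentration. Fix $z$ such that \eqref{moments} holds and $j_*(z)\ne0$. Put $e=j_*/|j_*|$, $\lambda=(P_*/A_*)^{1/4}$ and
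\[
\mathsf D=\tfrac34\sA+\tfrac14\lambda^{-4}\sP-\lambda^{-1}w\,e\cdot\sJ .
\]
By \eqref{symbolineq} and Young's inequality, $\mathsf D\ge0$. It vanishes exactly when $\xi=\xi_*$, $\sP=\lambda^4\sA$, and $\sJ$ is a positive multiple of $e$. By the equation defining $\xi_*$, these conditions say that $\zeta=\pm\zeta_*$, with $\zeta_*$ as in \eqref{zetastar}.

After the dilation $(\tau,k)\mapsto(\lambda^2\tau,\lambda k)$ and a rotation in $k$, the function $\mathsf D$ depends on $z$ and $p$ only through $(u_d,v_d)(z)$. This pair ranges over a compact set. The function $\mathsf D$ is continuous for $\zeta\ne0$, is at least $\gamma_v/4$ near $0$, and tends to infinity with $|\zeta|$. Hence $\mathsf D\ge c_\eta>0$ outside $N_\eta\cup-N_\eta$, with $c_\eta$ independent of $z$ and $p$.

The definitions of $A_*$ and $P_*$, together with \eqref{cbounds}, give
\[
\lambda A_*=A_*^{3/4}P_*^{1/4}=(c/C_p)^{1/q}|j_*|\le\Theta_p^{1/q}w|j_*| .
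\]
The number $\Theta_p^{1/q}=(\sqrt2\,\langle|\cos|^p\rangle^{1/p})^{1/2}$ is a smooth function of $p$. It equals $1$ at $p=2$ and is at most $2^{1/4}$. So \eqref{moments} yields
\[
\int\mathsf D\,d\nu_z\le(1-\Theta_p^{-1/q})A_*\le C(p-2)A_* .
\]
On the other hand, $\mathsf D\ge0$ and \eqref{moments} give $\frac34\int\sA\,d\nu_z\ge(2^{-1/4}-\frac14)A_*$. As $\sA$ is bounded, $A_*\le C\nu_z(\R^3)$. This proves (iii).\qed

\section{Proof of Theorem \ref{th:closure}}\label{sec:closure}

The set $\mathcal M\times\{v\ge0\}$ is closed in $L^2(Q)^2$ and contains all states. By Theorem \ref{th:value}, every smooth compatible target is a limit of states. It thus suffices to show that these targets are dense in $\mathcal M\times\{v\ge0\}$. Since $\Omega_c=\Omega$, the two components can be treated separately.

A nonnegative $v\in L^2(Q)$ is approximated as follows. Add a small positive constant, extend by reflection and mollify in time, and apply the Neumann heat semigroup for a short time. Then pass to $v_0$ near $t=0$ by a convex combination with a smooth time-dependent weight.

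For the first component, let $\mathcal K$ be the set of nonnegative $\rho\in L^2(Q)$ with $\int_\Omega\rho(t)=1$ for a.e.\ $t$. For $\rho\in\mathcal K$, let $m_\rho>0$ solve
\[
m'=rm-\mu\|\rho(t)\|_{L^2(\Omega)}^2\,m^2,\qquad m(0)=\int_\Omega u_0 .
\]
Then $m_\rho\rho\in\mathcal M$. The equation for $1/m$ is linear, so the map $\rho\mapsto m_\rho\rho$ is continuous in $L^2(Q)$.

The smoothing procedure above, with no constant added and with $u_0/\int_\Omega u_0$ in place of $v_0$, preserves $\mathcal K$. It produces smooth positive functions $\rho$ that satisfy the Neumann condition and have initial value $u_0/\int_\Omega u_0$. For these, $m_\rho\rho$ is the first component of a smooth compatible target. It remains to see that the functions $m_\rho\rho$, $\rho\in\mathcal K$, are dense in $\mathcal M$.

Let $u\in\mathcal M$, and let $m$ be its total mass, which is absolutely continuous. Since $m'\le rm$, there is $T_0\in(0,T]$ such that $m>0$ on $[0,T_0)$ and $m=0$ on $(T_0,T]$. For $T_1<T_0$, take $\rho=u/m$ before $T_1$ and $\rho=1/|\Omega|$ afterwards. Then $m_\rho\rho=u$ for $t<T_1$, and $m_\rho\rho\le Cm(T_1)$ for $t>T_1$. As $T_1\uparrow T_0$, either $T-T_1\to0$ or $m(T_1)\to0$. In both cases $m_\rho\rho\to u$ in $L^2(Q)$. This identifies the closure.

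Finally, as $\gamma_f\downarrow0$, the value $\cI(\gamma_f)$ decreases to the infimum of the tracking term over all states. This equals its infimum over their closure, which is the stated expression.\qed

\end{document}
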